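# Sharp Local Rates and a Doubly Exponential Lower Bound for Fixed-Boundary Volumetric Stretch Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volumetric stretch energy minimization (VSEM) is a fixed-point method for volume-/mass-preserving parameterization of tetrahedral meshes. Huang, Liao, Lin, Yueh and Yau derived an R-linear convergence estimate for it under spectral assumptions on the iterates. We determine the local rate without these assumptions, when the boundary map is fixed and an exactly mass-preserving map exists. A mesh with $n$ vertices has finitely many such maps, and each has an order of degeneracy $K\le 27^n$. VSEM converges locally to each of them. The convergence is R-linear if $K=1$; otherwise the worst-case error after $m$ steps has exact order $m^{-1/(2K-2)}$. We construct meshes with aspect ratios $\mathcal O(n)$ for which $K\ge 1.27^{\,n-9}$. On some of them, every method that starts from the harmonic map and moves along line segments without exceeding the initial energy needs $2^{2^{\Omega(n)}}$ steps to come within a fixed distance of any volume-preserving map. This happens although the initial volume distortion is doubly exponentially small.

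**Key words.** volume-/mass-preserving parameterization, volumetric stretch energy, sublinear convergence, Łojasiewicz exponent, lower bound

**MSC codes.** 65D18, 68U05, 52C25, 14P10

## 1. Introduction

A volume-preserving parameterization carries a solid onto a standard domain without changing local volumes. Such maps are used, for example, to standardize brain images before segmentation. For tetrahedral meshes, Yueh, Li, Lin and Yau [20] introduced the VSEM algorithm. It fixes the boundary vertices on the unit sphere and repeatedly solves a Laplacian system whose weights depend on the current map. Huang, Liao, Lin, Yueh and Yau [9] related the minimizers of its energy to mass-preserving maps. They also derived an R-linear convergence estimate, assuming bounds on products of matrices built from the iterates, and checked these bounds numerically.

Tan, Li, Lin and Yau [17] extended the method to all dimensions. They pointed out that a mass-preserving map need not exist, and reported an $\mathcal O(1/m)$ rate in experiments. Liu, Huang, Lin and Yueh [14] proved global convergence of a conjugate gradient method with a sliding boundary. Recent work on surfaces [15] concerns the limit of mesh refinement. To our knowledge, none of these works gives a lower bound on the rate of convergence.

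In this paper, we ask how fast the iterates converge in the most favorable case, where an exactly mass-preserving map with the given boundary values exists. Our contributions are as follows.

1. For every mesh, positive mass and fixed boundary map, there are finitely many mass-preserving maps. Each has an order $K\le 27^n$, meaning that the least excess energy at distance $r$ from it is comparable to $r^{2K}$ (Theorems 3.1 and 3.2).
2. VSEM converges locally to each such map. If $K=1$, the convergence is R-linear. Otherwise the error is $\mathcal O(m^{-1/(2K-2)})$ and the excess energy is $\mathcal O(m^{-K/(K-1)})$. Both orders are attained on an open set of initial maps (Theorem 4.3).
3. For $k\ge2$, we construct meshes with $2k+7$ vertices on which $K$ is the Fibonacci number $F_{k+1}$. The mass is the volume, and the boundary map preserves area ratios. The slow rates above occur from the algorithm's own initial map. For large $k$ and a suitable member of the family, no method that moves along line segments without exceeding the initial energy gets within a fixed distance of a volume-preserving map in $2^{F_{k+1}/4}$ steps (Theorem 6.3).

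The last bound concerns the position of the map, which is the subject of the R-linear estimate in [9]. The energy in that example is almost minimal from the start.

Our first result extends a theorem of Frolov [5] from the plane to three dimensions. Like him, we send complex solutions to infinity. His argument with planar faces is replaced by a rational function known from the moment theory of polytopes [8]. Defining an order by the growth of an energy follows the treatment of bar frameworks in [7]. Upper bounds on rates from Łojasiewicz inequalities are standard [1, 2], and our matching lower bound uses a control function of the kind introduced in [12].

Exponentially large orders are known for general polynomials [11] and for bar frameworks [18]. In a mesh, however, the cells fill the domain and every one of them imposes an equation, so those constructions do not transfer. The closest results that we know for volume constraints are the orders two and three found in [16] for underintegrated higher-order elements. We place vertices one at a time by two area conditions, as Kleist does in [10].

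Section 2 fixes the setting. Section 3 proves finiteness and bounds the order, and Section 4 determines the local rate. Section 5 constructs the meshes, Section 6 proves the lower bounds, and Section 7 concludes.

We use the following notation.

- A piecewise affine map $f$ is identified with the matrix $\mathbf f$ whose rows $\mathbf f_i$ are the images of the vertices.
- $\|\mathbf f\|$ is the Frobenius norm, and $\|\mathbf f\|_\infty=\max_i\|\mathbf f_i\|$.
- $\mathtt B$ and $\mathtt I$ index the boundary and interior vertices.
- $[pqr]$ is the signed area of a plane triangle.
- $F_1=F_2=1$ and $F_{j+2}=F_{j+1}+F_j$.
- $x\asymp y$ means that $x/y$ lies between two positive constants.

## 2. Tetrahedral meshes and the VSEM iteration

Let $\mathcal M\subset\mathbb R^3$ be a tetrahedral mesh homeomorphic to a ball, with $n$ vertices, vertex matrix $\mathbf v$, and $\mathtt I\neq\emptyset$. For a tetrahedron $\tau$ with positively ordered vertices $i_0,\dots,i_3$, the signed volume of its image is

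$$
V_\tau(f)=\frac16\det\begin{bmatrix}1&\mathbf f_{i_0}\\ \vdots&\vdots\\ 1&\mathbf f_{i_3}\end{bmatrix}. \tag{2.1}
$$

Throughout, we fix boundary values $\mathbf f_{\mathtt B}$ that define an orientation-preserving homeomorphism of $\partial\mathcal M$ onto the boundary of a polyhedron $\Omega$ in the unit ball $\mathbb B^3$. Maps with these boundary values are *admissible*. They form an affine space of dimension $N=3\,\#(\mathtt I)$.

We also fix masses $\mu(\tau)>0$, normalized by $\mu(\mathcal M)=|\Omega|$, and put $\mu_0=\min_\tau\mu(\tau)$. An admissible map is *mass-preserving* if $V_\tau(f)=\mu(\tau)$ for all $\tau$. When $\mu(\tau)=|\tau|$, we call it *volume-preserving*.

We use two standard facts.

- **(F1)** The sum $\sum_\tau V_\tau(f)$ is a polynomial in the boundary vertices alone. Indeed, write each $V_\tau$ as a signed sum of four cones from the origin; the cones over interior faces cancel. The identity also holds for complex coordinates.
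- **(F2)** A simplicial map that is positively oriented on every cell and maps the boundary bijectively onto the boundary of a polytope is a bijection onto that polytope [13, Theorem 1]. This holds in every dimension. In particular, an admissible map with all $V_\tau>0$ has all its vertices in $\mathbb B^3$.

The volumetric stretch Laplacian is

$$
[L_V(f)]_{ij}=\sum_\tau \mu(\tau)^{-1}\,\nabla_{\mathbf f_i}V_\tau\cdot\nabla_{\mathbf f_j}V_\tau .
$$

The vector $\nabla_{\mathbf f_i}V_\tau$ is normal to the opposite face, and its length is one third of the area of that face. Hence these entries are the dihedral-angle weights of [9]. By [9, Section 3], the energy is $E_V=\frac32\sum_\tau V_\tau^2/\mu(\tau)$, and its gradient is $3L_V(f)\mathbf f$.

Put $J_\tau=V_\tau/\mu(\tau)$. For admissible maps, (F1) gives

$$
E_V(f)=\tfrac32\big(\mu(\mathcal M)+D(f)\big),\qquad D(f)=\sum_\tau\mu(\tau)\,(J_\tau(f)-1)^2 .
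$$

We call $D$ the *distortion* and regard it as a polynomial in the $N$ interior coordinates.

The VSEM iteration is

$$
[L_V(f^{(m)})]_{\mathtt I,\mathtt I}\,\mathbf f^{(m+1)}_{\mathtt I}=-[L_V(f^{(m)})]_{\mathtt I,\mathtt B}\,\mathbf f_{\mathtt B},\tag{2.2}
$$

which we run without a stopping test. Equivalently, it replaces $f$ by $f+u$, where

$$
\mathbf u_{\mathtt B}=\mathbf 0,\qquad \mathbf u_{\mathtt I}=-\tfrac12[L_V(f)]_{\mathtt I,\mathtt I}^{-1}\nabla D(f).\tag{2.3}
$$

The algorithm in [9] starts from the solution of (2.2) with the matrix $L_V(\mathrm{id})$. We call this solution the *harmonic initial map*.

## 3. Finiteness and order of volume-/mass-preserving maps

We first show that no mesh, however special, admits a nonconstant continuous family of admissible mass-preserving maps.

**Theorem 3.1.** *With the boundary values fixed, the equations $V_\tau(f)=\mu(\tau)$ have finitely many solutions $\mathbf f_{\mathtt I}\in\mathbb C^N$.*

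*Proof.* A bounded algebraic subset of $\mathbb C^N$ is finite. Suppose, then, that there is an unbounded sequence of solutions. After passing to a subsequence, each vertex $\mathbf f_i$ either converges to a point $\bar{\mathbf f}_i$, or tends to infinity with $\mathbf f_i/\|\mathbf f_i\|\to\mathbf d_i$. At least one vertex tends to infinity. Choose a complex linear form $\ell$ with $\ell(\mathbf d_i)\ne0$ for all such vertices.

Apply the map $\mathbf y\mapsto \mathbf y/(1-s\ell(\mathbf y))$ to all vertices. By row scalings and a column operation in (2.1), this divides $V_\tau$ by $\prod_{i\in\tau}(1-s\ell(\mathbf f_i))$. By (F1), every solution satisfies

$$
\sum_\tau\frac{\mu(\tau)}{\prod_{i\in\tau}(1-s\ell(\mathbf f_i))}=\Phi(s)
$$

whenever the denominators are nonzero. Here $\Phi$ is a rational function that depends only on $\ell$ and $\mathbf f_{\mathtt B}$, and $\Phi(0)=\mu(\mathcal M)$.

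Fix a small $s\neq0$ and pass to the limit along the sequence. Every term containing a vertex that tends to infinity disappears. If $\mathbb T'$ is the set of the remaining tetrahedra, then

$$
\sum_{\tau\in\mathbb T'}\frac{\mu(\tau)}{\prod_{i\in\tau}(1-s\ell(\bar{\mathbf f}_i))}=\Phi(s).
$$

Letting $s\to0$ gives $\sum_{\tau\in\mathbb T'}\mu(\tau)=\mu(\mathcal M)$. This is impossible, because the masses are positive and $\mathbb T'$ omits a tetrahedron. ∎

The next theorem measures how degenerate a solution can be.

**Theorem 3.2.** *Let $f^*$ be an admissible mass-preserving map. There are $\gamma>0$ and a rational number $K$, called the order of $f^*$, such that*

$$
\min_{\|\mathbf f-\mathbf f^*\|=r}D(f)=(\gamma+o(1))\,r^{2K}\qquad(r\to0),\tag{3.1}
$$

*where the minimum is over admissible maps. If the differential of $\mathbf f_{\mathtt I}\mapsto(V_\tau)_\tau$ is injective at $f^*$, then $K=1$. Otherwise $2\le K\le 3^N\le27^n$.*

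*Proof.* The minimum in (3.1) is a semialgebraic function of $r$. By Theorem 3.1, it is positive for small $r>0$. Its Puiseux expansion [3] gives (3.1).

If the differential is injective, then $D\asymp r^2$. Otherwise $D=\mathcal O(r^4)$ along a kernel direction, so $K\ge2$.

The polynomials $V_\tau-\mu(\tau)$ have degree at most three and finitely many common complex zeros. Choose linear combinations $P_1,\dots,P_N$ of them successively, so that $P_{j+1}$ does not vanish identically on any positive-dimensional component of $\{P_1=\dots=P_j=0\}$. Then $P_1,\dots,P_N$ have finitely many common zeros.

By Bézout's theorem [6], the local algebra of $(P_1,\dots,P_N)$ at $\mathbf f^*$ has dimension $q\le3^N$. The $q$th power of its maximal ideal is therefore zero. Thus the $q$th power of each coordinate of $\mathbf f-\mathbf f^*$ is locally a combination of the $P_j$ with bounded coefficients. Hence $\|\mathbf f-\mathbf f^*\|^{q}=\mathcal O(D^{1/2})$, and $K\le q$. ∎

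## 4. Local convergence rate of the VSEM iteration

In this section, constants may depend on the mesh, the masses and the boundary map. We first check that VSEM decreases the energy when the distortion is small. Let $\mathcal S$ be the set of admissible maps with $D\le10^{-4}\mu_0$. On this set $|J_\tau-1|\le0.01$, so $\mathcal S$ is compact by (F2).

**Lemma 4.1.** *If $f\in\mathcal S$, then $[L_V(f)]_{\mathtt I,\mathtt I}$ is positive definite. For the step (2.3), put $Q=\operatorname{trace}(\mathbf u^\top L_V(f)\mathbf u)$. Then*

$$
D(f+su)\le D(f)-\tfrac12 sQ\qquad(0\le s\le1).
$$

*Proof.* For any $u$ with $\mathbf u_{\mathtt B}=\mathbf 0$, let $A_\tau$ be the Jacobian matrix of $u\circ f^{-1}$ on $f(\tau)$. Omitting the index $\tau$, we have

$$
\operatorname{trace}(\mathbf u^\top L_V(f)\mathbf u)=\sum\mu J^2\|A\|^2,\qquad J(f+su)=J\det(I+sA).
$$

The first identity proves positive definiteness.

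By (F1), the sum $\sum\mu J\det(I+sA)$ is independent of $s$. Its quadratic coefficient gives $\sum\mu J(\operatorname{tr}A)^2=\sum\mu J\operatorname{tr}(A^2)$. For the step (2.3), it follows that

$$
\sum\mu J^2(\operatorname{tr}A)^2\le\tfrac{1.01}{0.99}\,Q\le1.03\,Q .
$$

Moreover, (2.3) gives $Q=-\sum\mu(J-1)J\operatorname{tr}A$. The Cauchy–Schwarz inequality yields $Q\le1.03\,D(f)$, and so $\|A_\tau\|\le0.02$ for all $\tau$.

Write $\det(I+sA)=1+s\operatorname{tr}A+R$. Then $|R|\le s^2\|A\|^2+s^3\|A\|^3\le2s^2\|A\|^2\le0.04\,s\|A\|$. Consequently,

$$
\begin{aligned}
D(f+su)-D(f)&=-2sQ+2\sum\mu(J-1)JR+\sum\mu J^2(s\operatorname{tr}A+R)^2\\
&\le-2sQ+0.05\,s^2Q+(\sqrt{1.03}+0.04)^2s^2Q\le-\tfrac12sQ. \qquad ∎
\end{aligned}
$$

By compactness, there are $c_1,C_1>0$ such that, on $\mathcal S$,

$$
\|\mathbf u\|\le C_1\|\nabla D(f)\|,\qquad D(f+u)\le D(f)-c_1\|\nabla D(f)\|^2. \tag{4.1}
$$

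In particular, $\|\nabla D\|^2\le D/c_1$ on $\mathcal S$.

Now fix a mass-preserving map $f^*$ of order $K$, and write

$$
r=\|\mathbf f-\mathbf f^*\|,\qquad \rho=D/r^{2K}.
$$

The next lemma provides a band of values of $\rho$ that the iteration cannot cross upward.

**Lemma 4.2.** *For all $M,\Lambda_0>0$, there are $\Lambda\ge\Lambda_0$ and $R_1>0$ such that $r\|\nabla D\|>MD$ whenever $0<r<R_1$ and $\Lambda/2\le\rho\le\Lambda$.*

*Proof.* For small $r>0$, let $S_r$ be the part of the sphere of radius $r$ about $\mathbf f^*$ on which $r^2\|\nabla D\|^2\le M^2D^2$. It is defined by two polynomial conditions whose degrees do not depend on $r$.

We use the following fact [19, Chapter 4]. A semialgebraic subset of a ball of radius $r$ has at most $N_0$ connected components, and any two points of a component are joined within it by a path of length at most $N_0r$. The constant $N_0$ depends only on the dimension and on the number and degrees of the defining polynomials.

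On $S_r$ we have $\|\nabla\log D\|\le M/r$. Hence $\log\rho(S_r)$ is covered by $N_0$ intervals of length $MN_0$. Therefore $\rho(S_r)$ meets at most $N_1$ of the intervals $[2^{j-1},2^j]$, with $N_1$ independent of $r$.

For each $j$, the set of $r$ for which $\rho(S_r)$ meets $[2^{j-1},2^j]$ is semialgebraic. It therefore either contains or avoids some interval $(0,r')$. The first alternative holds for at most $N_1$ indices. Take $\Lambda=2^j\ge\Lambda_0$ for any other index $j$. ∎

**Theorem 4.3.** *Let $f^*$ be an admissible mass-preserving map of order $K$. For every admissible $f^{(0)}$ sufficiently close to $f^*$, the iteration (2.2) is well defined and converges to $f^*$. Put $r_m=\|\mathbf f^{(m)}-\mathbf f^*\|$ and $D_m=D(f^{(m)})$.*

*(a) If $K=1$, the convergence is R-linear.*

*(b) If $K\ge2$, then $r_m=\mathcal O(m^{-1/(2K-2)})$ and $D_m=\mathcal O(m^{-K/(K-1)})$.*

*(c) Let $K\ge2$ and $\Lambda_0>0$. If $r_0>0$ is sufficiently small, depending on $\Lambda_0$, and $D_0\le\Lambda_0r_0^{2K}$, then*

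$$
r_m\asymp m^{-1/(2K-2)},\qquad D_m\asymp m^{-K/(K-1)}\qquad(m\to\infty).
$$

By (3.1), for $\Lambda_0>\gamma$ the initial maps in (c) include a nonempty open subset of every neighborhood of $f^*$.

*Proof.* The Bochnak–Łojasiewicz inequality [4] states that a real analytic function $\phi$ with $\phi(0)=0$ satisfies $\|x\|\,\|\nabla\phi(x)\|\ge c|\phi(x)|$ near $0$, for some $c>0$. We can thus choose a ball about $f^*$, contained in $\mathcal S$, on which

$$
D\ge\tfrac\gamma2r^{2K},\qquad r\|\nabla D\|\ge cD. \tag{4.2}
$$

Suppose that $f^{(m)}$ lies in this ball and $D_m\le D_0$. Then $r_m\le(2D_0/\gamma)^{1/(2K)}$, and the next step has length $\mathcal O(D_0^{1/2})$. If $D_0$ is small, induction shows that all iterates stay in the ball and obey this bound on $r_m$.

By (4.1) and (4.2),

$$
D_{m+1}\le D_m-c'D_m^{2-1/K}
$$

for some $c'>0$. For $K=1$, this proves (a). For $K\ge2$, put $\beta=1-1/K$. As long as the distortions are positive, convexity of $x^{-\beta}$ gives $D_{m+1}^{-\beta}\ge D_m^{-\beta}+c'\beta$. Together with (4.2), this proves (b).

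For (c), apply Lemma 4.2 with $M=2KC_1/c_1$. We claim that $\rho_m\le\Lambda$ for all $m$. Assume this for some $m$, and put

$$
x_m=2KC_1\|\nabla D(f^{(m)})\|/r_m .
$$

Since $\|\nabla D(f^{(m)})\|\le(\Lambda/c_1)^{1/2}r_m^K$, we have $x_m\le\frac12$ and $r_m<R_1$ when $r_0$ is small. By (4.1) and Bernoulli's inequality,

$$
r_{m+1}^{2K}\ge(1-x_m)\,r_m^{2K}. \tag{4.3}
$$

If $\rho_m\le\Lambda/2$, this gives $\rho_{m+1}\le2\rho_m\le\Lambda$. If $\rho_m\ge\Lambda/2$, then Lemma 4.2 and (4.1) give $D_{m+1}\le(1-x_m)D_m$, so $\rho_{m+1}\le\rho_m$. The claim follows.

For $j<m$, the Cauchy–Schwarz inequality and (4.1) now give

$$
r_j-r_m\le C_1\,(mD_j/c_1)^{1/2}\le C_1(\Lambda/c_1)^{1/2}\sqrt m\;r_j^K. \tag{4.4}
$$

Let $m$ be so large that $r_m<r_0/2$, and let $j<m$ be the last index with $r_j>2r_m$. By (4.3), $r_j\le2r_{j+1}\le4r_m$. Thus (4.4) yields $r_m=\mathcal O(\sqrt m\,r_m^K)$. Since $r_m>0$ by (4.3), this is the required lower bound on $r_m$. The lower bound on $D_m$ follows from (4.2). ∎

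## 5. Meshes with solutions of exponential order

We build a triangulated quadrilateral from the inside outward. Its innermost part can be deformed freely, and each new layer passes on a much smaller deformation. The tetrahedral mesh will be the double cone over it. From now on, constants are absolute unless stated otherwise.

### 5.1. Pushing a vertex of a quadrilateral

Consider four cyclically ordered points $\bar v,p,v,q$ in the plane, with signed area $T=[\bar vpv]+[\bar vvq]$. The *ear* at $v$ is $e_v=[pvq]$, and the other ears are defined cyclically. Opposite ears sum to $T$. Ears may be zero or negative.

To *push* $v$ with areas $\alpha$ at $p$ and $\beta$ at $q$, attach a new vertex $v'$ and two triangles with $[pv'v]=\alpha$ and $[vv'q]=\beta$. The new boundary is $\bar v,p,v',q$, and its area is $T+\alpha+\beta$. We mark its ears with a prime.

**Lemma 5.1.** *After a push, $e'_{v'}=e_v+\alpha+\beta$ and*

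$$
e_v\,v'=e'_{v'}\,v-\beta p-\alpha q,\qquad e_v\,e'_p=e'_{v'}\,e_p-\alpha\,(T-e_v). \tag{5.1}
$$

*The second identity also holds with $(q,\beta)$ in place of $(p,\alpha)$. If $e_v\neq0$, there is exactly one point $v'$ with the prescribed areas.*

*Proof.* The formula for $e'_{v'}$ and the first identity are the barycentric identities for $v$ in the triangle $pv'q$. They are polynomial, so they also hold for degenerate triangles. Applying the affine functions $[\bar v\,p\,\cdot\,]$ and $[\,\cdot\,q\,\bar v]$ gives the formulas for $e'_p$ and $e'_q$. If $e_v\neq0$, the two area conditions are independent affine equations for $v'$. ∎

### 5.2. A Fibonacci recursion

For $0<h\le1/9$, put $\lambda=1+h$, and define $\theta\in[1/3,2/5]$, $x_*$ and $d$ by

$$
(1-\theta)(2-\theta)=\lambda,\qquad x_*=\frac1{2-\theta},\qquad d=x_*-\theta=\frac{(1-\theta)^2}{2-\theta}>\frac15 .
$$

Label a quadrilateral cyclically by $\mathsf c,\mathsf a,\mathsf o,\mathsf b$. A new vertex inherits the label of the vertex that was pushed. One of $\mathsf a,\mathsf b$ is called *active*. If $T$ is the area, $X$ the ear at the active vertex and $Y$ the ear at $\mathsf o$, define the *shape* $(\xi,\eta)$ by

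$$
X=(x_*+\xi)T,\qquad Y=-h(1-\eta)T.
$$

A *stage* consists of three operations.

1. Push $\mathsf o$, with area $\theta hT$ at the active vertex and $(1-\theta)hT$ at its other neighbor.
2. Push the active vertex, with area $\theta(2-\theta)h\lambda T$ at $\mathsf o$ and $(1-\theta)^2h\lambda T$ at $\mathsf c$.
3. Make the other one of $\mathsf a,\mathsf b$ active.

Each push multiplies the total area by $\lambda$. To compute the new shape $(\xi^+,\eta^+)$, we may take $T=1$. By (5.1), after the first push the ear at $\mathsf o$ is $h\eta$, and the active ear is

$$
X_1=\theta\lambda-w,\qquad\text{where}\quad(1-\eta)\,w=(d+\xi)\,\eta. \tag{5.2}
$$

The opposite ear $\lambda-X_1$ is unchanged by the second push and becomes the active ear. The final ear $Y_2$ at $\mathsf o$ satisfies

$$
X_1Y_2=(X_1+h\lambda)h\eta-\theta(2-\theta)h\lambda(\lambda-X_1).
$$

We have $\xi^+=(\lambda-X_1)/\lambda^2-x_*$ and $\eta^+=1+Y_2/(h\lambda^2)$. Using $\theta+h=(2-\theta)d$ and $\lambda+\theta(2-\theta)=2-\theta$, we obtain

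$$
\lambda^2\xi^+=w,\qquad \lambda^2X_1\eta^+=\lambda(2-\theta)(d\eta-w)-w\eta. \tag{5.3}
$$

For $\eta\ne1$ and $X_1\neq0$, this becomes

$$
\xi^+=\eta\,U_1,\qquad \eta^+=-\eta\,(\xi U_2+\eta U_3), \tag{5.4}
$$

where

$$
U_1=\frac{d+\xi}{\lambda^2(1-\eta)},\qquad
U_2=\frac{\lambda(2-\theta)}{\lambda^2(1-\eta)X_1},\qquad
U_3=\frac{\lambda(2-\theta)d+d+\xi}{\lambda^2(1-\eta)X_1}.
$$

At $(\xi,\eta)=(0,0)$, these functions are positive for all $\theta\in[1/3,2/5]$. By compactness, there are $\delta>0$ and $B\ge2$, independent of $h$, with the following property. If $|\xi|,|\eta|\le\delta$, then both pushed vertices have nonzero ears and $B^{-1}\le U_i\le B$ for $i=1,2,3$.

**Remark 5.2.** As an exact check, take $\theta=1/3$ and the points $\mathsf c=(0,0)$, $\mathsf a=(2,0)$, $\mathsf o=(\frac8{11},\frac35)$, $\mathsf b=(0,\frac{11}{10})$, with $\mathsf a$ active. The shape is $(0,\frac1{10})$. The two new vertices are $(\frac{416}{297},\frac{46}{135})$ and $(\frac{460924}{184437},-\frac{40}{729})$. The new shape is $(\frac3{125},-\frac{231}{11500})$, as (5.4) predicts.

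**Lemma 5.3.** *There are constants $C_0$ and $t_0>0$, independent of $h$ and with $C_0t_0\le\frac12$, such that the following holds. If the initial shape is $(0,t)$ with $|t|\le t_0$, then every pushed vertex has a nonzero ear, and the shape after $j\ge1$ stages satisfies*

$$
(|t|/C_0)^{F_{j+1}}\le|\xi_j|\le(C_0|t|)^{F_{j+1}},\qquad|\eta_j|\le|\xi_j| .
$$

*Proof.* Take $C_0=2B^4$ and $t_0=\min\{\delta/B,\,1/(4B^5)\}$. The case $t=0$ is immediate, so let $t\ne0$. We claim that, for $j\ge1$,

$$
|\xi_j|\le B|t|,\qquad 0<|\eta_j|\le|\xi_j|/(2B^2). \tag{5.5}
$$

This holds for $j=1$, because $\xi_1=tU_1$ and $\eta_1=-t^2U_3$. If it holds for $j$, then (5.4) gives

$$
B^{-1}\le\frac{|\xi_{j+1}|}{|\eta_j|}\le B,\qquad(2B)^{-1}\le\frac{|\eta_{j+1}|}{|\xi_j\eta_j|}\le2B. \tag{5.6}
$$

Hence $|\xi_{j+1}|\le|\xi_j|$ and $0<|\eta_{j+1}/\xi_{j+1}|\le2B^3|t|\le1/(2B^2)$. This proves (5.5).

Put $B_1=2B^3$. By (5.6),

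$$
B_1^{-1}\le\frac{|\xi_{j+2}|}{|\xi_j\,\xi_{j+1}|}\le B_1 .
$$

Also, $B^{-j}\le|\xi_j|/|t|^j\le B^j$ for $j=1,2$. Induction now gives $B_1|\xi_j|\le(C_0|t|)^{F_{j+1}}$ and $|\xi_j|/B_1\ge(|t|/C_0)^{F_{j+1}}$. ∎

### 5.3. The triangulated square

Let $k\ge2$, $h=1/(9k)$ and $T_j=\lambda^{2j-2k-1}$. Then $e^{-1/3}\le T_j\le1$ for $0\le j\le k$. We define an abstract triangulated disk $\Delta_k$, with a prescribed area for each triangle, in three steps.

1. Start with triangles $\mathsf{cao}$ and $\mathsf{cob}$ of areas $x_*T_0$ and $(1-x_*)T_0$, with $\mathsf a$ active.
2. Perform $k$ stages.
3. Push $\mathsf o$ once more, with area $(x_*+h)T_k$ at the active vertex and $(1-x_*+h)T_k$ at its other neighbor.

The disk has $2k+5$ vertices, four of them on the boundary. The prescribed areas $\omega(\sigma)$ sum to $2$, and each is at least a constant multiple of $1/k$. A *drawing* is a placement of the vertices in the plane with these signed areas.

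The first quadrilateral of any drawing has shape $(0,t)$ for some $t$. By Lemmas 5.1 and 5.3, each $t$ with $|t|\le t_0$ determines a drawing, unique up to affine maps of determinant one. By (5.1), its boundary ears at $\mathsf o$ and at the active vertex are, respectively,

$$
1+\frac{h\eta_k}{\lambda}\qquad\text{and}\qquad\frac{1-\xi_k/h-\eta_k(2x_*+h+\xi_k)/\lambda}{1-\eta_k}. \tag{5.7}
$$

Both equal $1$ exactly when $\xi_k=\eta_k=0$. Moreover, (5.7) is a local diffeomorphism in $(\xi_k,\eta_k)$ at the origin.

Write

$$
F=F_{k+1},\qquad\varepsilon=k\,(C_0|t|)^{F}.
$$

All four boundary ears are $1+\mathcal O(\varepsilon)$. Since $F\ge k$, we have $\varepsilon\le C_0t_0$. By decreasing $t_0$, we can therefore make $\varepsilon$ as small as needed, uniformly in $k$.

Let $s_1,\dots,s_4$ be $(1,0),(0,1),(-1,0),(0,-1)$. This square has all ears equal to $1$. Normalize the drawing by sending its boundary vertices $\mathsf c,\mathsf a,\mathsf o$ to $s_1$, $s_2$ and $s_2+e_{\mathsf a}(s_3-s_2)$, and call the result $g_t$.

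The drawing $g_t$ depends smoothly on $t$. Its boundary is a convex quadrilateral within $\mathcal O(\varepsilon)$ of the square, so $g_t$ is an embedding by (F2). By Lemma 5.3, its boundary is the square exactly when $t=0$.

### 5.4. The tetrahedral meshes

Join each triangle $\sigma$ of $\Delta_k$ to two poles, and give both tetrahedra the mass $\omega(\sigma)/3$. This complex has $n=2k+7$ vertices.

The boundary map sends the four corners to $(s_i,0)$ and the poles to $(0,0,\pm1)$. Thus $\Omega$ is the regular octahedron inscribed in the unit sphere. Placing $\Delta_k$ by $(g_0,0)$ defines a mass-preserving map $f^*$. These data, and hence the iteration (2.2), do not depend on $t$.

It remains to choose the source mesh. In coordinates parallel to the sides of the square, let $H=\operatorname{diag}(e^\zeta,e^{-\zeta})$. Place $\Delta_k$ by $(Hg_t,0)$ and the poles at $(p,\pm1)$, where $p\in\mathbb R^2$. For all $\zeta$ and $p$, this is an embedded mesh with $|\tau|=\mu(\tau)$.

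A side of length $l$ at distance $\varrho$ from $p$ gives two boundary faces of area $\frac12l\sqrt{1+\varrho^2}$. Consider the four logarithms of these areas at the square, with $\zeta=0$ and $p=0$. Their derivatives in $\zeta,p_1,p_2$ are nonzero multiples of

$$
(1,-1,1,-1),\qquad(1,0,-1,0),\qquad(0,1,0,-1).
$$

For $\zeta$, the multiple is $\pm1/(1+\varrho^2)$. These vectors span $\mathbb R^4$ modulo constant vectors. By the implicit function theorem, there are $\zeta,p=\mathcal O(\varepsilon)$ for which all eight boundary faces have the same area.

We denote the resulting mesh by $\mathcal M_{k,t}$. Its boundary vertices are within $\mathcal O(\varepsilon)$ of their images, and the boundary map multiplies all face areas by the same factor. Its diameter is bounded and each tetrahedron has volume at least a constant multiple of $1/k$. Hence each inradius is also at least a constant multiple of $1/k$.

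For an admissible map, write $\mathbf f_i=(g_i,z_i)\in\mathbb R^2\times\mathbb R$ at the vertices of $\Delta_k$. By (2.1), the two tetrahedra over $\sigma=(i,j,l)$ have signed volumes

$$
V^\pm_\sigma=\tfrac13[g_ig_jg_l]\mp\tfrac16\det(\mathbf f_i,\mathbf f_j,\mathbf f_l). \tag{5.8}
$$

The next lemma controls the vertical coordinates.

**Lemma 5.4.** *For a fixed drawing $g$, the linear map $z\mapsto(\det(\mathbf f_i,\mathbf f_j,\mathbf f_l))_\sigma$ is injective on the vectors $z$ that vanish on $\partial\Delta_k$.*

*Proof.* Suppose that all these determinants vanish. On each triangle $\sigma$ we then have $z_i=\ell_\sigma(g_i)$ for a linear form $\ell_\sigma$. Let $W$ be the set of triangles with $\ell_\sigma\ne0$.

If an edge $ij$ belongs to exactly one triangle $\sigma$ of $W$, then $z_i=z_j=0$. Hence $g_i,g_j\in\ker\ell_\sigma$, and $\det(g_i,g_j)=0$. By the shoelace formula, the total signed area of $W$ is zero. All areas are positive, so $W$ is empty and $z=0$. ∎

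We do not claim that $f^*$ is the only volume-preserving map. The following separation suffices.

**Lemma 5.5.** *There are constants $t_1\in(0,t_0]$ and $c_2>0$ such that, for all $k\ge2$, every admissible volume-preserving map $f$ of $\mathcal M_{k,t_1}$ satisfies $\|\mathbf f-\mathbf v\|_\infty\ge c_2$.*

*Proof.* For any placement $g$ of $\Delta_k$, put $\xi_1(g)=X/T_1-x_*$, where $X$ is the active ear after the first stage. This function depends on three vertices. On placements in a fixed bounded set, it is Lipschitz in the maximum norm, uniformly in $k$.

For a drawing with initial shape $(0,t)$, equations (5.2) and (5.3) give $t\,(d+\lambda^2\xi_1)=\lambda^2\xi_1$. No division was used to derive this identity. Hence there is a constant $c_3>0$ such that $|\xi_1|\le c_3$ implies $|t|\le t_0$.

Let $f$ be admissible and volume-preserving. By (5.8), its projection $g$ is a drawing whose boundary is the square. If $|\xi_1(g)|\le c_3$, then $|t|\le t_0$, and so $t=0$. Thus either $\xi_1(g)=0$ or $|\xi_1(g)|>c_3$.

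Take $t_1=\min\{t_0,\,c_3/(2C_0)\}$. By Lemma 5.3, the projection of $\mathbf v$ satisfies $t_1/C_0\le|\xi_1|\le c_3/2$. Both placements are bounded, by (F2) and by construction. The Lipschitz property finishes the proof. ∎

## 6. Lower bounds for VSEM and for descent methods

We first locate the harmonic initial map.

**Lemma 6.1.** *For $|t|\le t_0$, the harmonic initial map of $\mathcal M_{k,t}$ satisfies*

$$
\|\mathbf f^{(0)}-\mathbf v\|_\infty=\mathcal O(k^{3/2}\varepsilon),\qquad D(f^{(0)})=\mathcal O(k^3\varepsilon^2).
$$

*Proof.* Since $\mu(\tau)=|\tau|$, the matrix $L_V(\mathrm{id})$ is the stiffness matrix of the Dirichlet integral, and the identity is discrete harmonic. Hence $u=f^{(0)}-\mathrm{id}$ minimizes $\int_{\mathcal M}\|\nabla u\|^2$ among the piecewise affine maps with its boundary values.

Those values are $\mathcal O(\varepsilon)$, and their extension by zero at the interior vertices has gradient $\mathcal O(k\varepsilon)$. Thus $\int\|\nabla u\|^2=\mathcal O(k^2\varepsilon^2)$, and $\|\nabla u\|=\mathcal O(k^{3/2}\varepsilon)$ on each tetrahedron.

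Every interior vertex is adjacent to a pole, which gives the first estimate. The second follows from $J_\tau=\det(I+\nabla u)$, because $k^{3/2}\varepsilon\le k^{5/2}2^{-F}$ is bounded. ∎

The next lemma holds for every mesh. It says that a region of small distortion contains no long segment.

**Lemma 6.2.** *Let $f$ and $f+u$ be admissible, and let $0<\kappa\le1/64$. If $|J_\tau(f+su)-1|\le\kappa$ for all $\tau$ and all $s\in[0,1]$, then $\|\mathbf u\|_\infty\le8\kappa^{1/3}$.*

*Proof.* The function $J_\tau(f+su)-1$ is a polynomial of degree at most three in $s$. By the extremal property of the Chebyshev polynomial $4x^3-3x$, its modulus for $s\ge1$ is at most $4(2s-1)^3\kappa\le32s^3\kappa$.

Take $s=\frac14\kappa^{-1/3}$. Then $J_\tau(f+su)\ge\frac12$ for all $\tau$. By (F2), both $f$ and $f+su$ have their vertices in $\mathbb B^3$. Hence $s\|\mathbf u\|_\infty\le2$. ∎

A sequence of admissible maps $f^{(0)},f^{(1)},\dots$ is a *descent sequence* if $E_V\le E_V(f^{(0)})$ on every segment joining consecutive terms. The directions and step lengths are otherwise arbitrary. Gradient, conjugate gradient and Newton-type methods produce such sequences when they use descent directions and each line search stops at or before the first local minimum. Steps that jump over a region of higher energy are not covered.

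We can now prove the main result.

**Theorem 6.3.** *Let $k\ge2$, $0<t\le t_0$, $n=2k+7$ and $F=F_{k+1}$, so that $F\ge1.27^{\,n-9}$. Consider $\mathcal M_{k,t}$ with $\mu(\tau)=|\tau|$ and the fixed boundary map of Subsection 5.4. Let $f^{(0)}$ be the harmonic initial map.*

*(a) The volume-preserving map $f^*$ has order exactly $F$.*

*(b) If $t$ is sufficiently small, depending on $k$, then the VSEM iterates converge to $f^*$. With constants depending on $k$ and $t$,*

$$
\|\mathbf f^{(m)}-\mathbf f^*\|\asymp m^{-1/(2F-2)},\qquad E_V(f^{(m)})-E_V(f^*)\asymp m^{-F/(F-1)} .
$$

*(c) Let $t=t_1$, and let $k$ exceed an absolute constant. For every descent sequence starting at $f^{(0)}$ and every admissible volume-preserving map $f$,*

$$
\|\mathbf f^{(m)}-\mathbf f\|_\infty\ge c_2/2\qquad\text{for all }m\le2^{F/4}.
$$

*The VSEM iterates form such a descent sequence.*

*Proof.* In the proofs of (a) and (b), we fix $k$ and allow constants to depend on it.

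As $t\to0$, we have $\|\mathbf v-\mathbf f^*\|\asymp t$. The upper bound follows from the smoothness of $g_t$ and from $\zeta,p=\mathcal O(\varepsilon)$. The lower bound holds because $\xi_1$ is Lipschitz and $|\xi_1|\ge t/C_0$. Since $F\ge2$, Lemma 6.1 gives

$$
\|\mathbf f^{(0)}-\mathbf f^*\|\asymp t,\qquad D(f^{(0)})=\mathcal O(t^{2F}). \tag{6.1}
$$

The order $K$ of $f^*$ does not depend on $t$, so (3.1) and (6.1) imply $K\ge F$.

For the reverse inequality, let $f=(g,z)$ be any admissible map near $f^*$, and put $\delta_f=D(f)^{1/2}$. By (5.8), the triangle areas of $g$ are $\omega(\sigma)+\mathcal O(\delta_f)$, and the determinants in (5.8) are $\mathcal O(\delta_f)$. Injectivity is an open condition, so Lemma 5.4 at $g_0$ gives $z=\mathcal O(\delta_f)$.

Define $t'$ by writing the ear at $\mathsf o$ in the first quadrilateral of $g$ as $-h(1-t')T_0$. In $g_0$, every pushed vertex has a nonzero ear. By (5.1), a normalized placement near $g_0$ is therefore a smooth function of $t'$ and of its triangle areas. The placement $g$ is normalized, because its boundary is the square. Hence $\|g-g_{t'}\|=\mathcal O(\delta_f)$.

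In particular, the boundary ears of $g_{t'}$ are $1+\mathcal O(\delta_f)$. By (5.7), its shape parameter $\xi_k$ is $\mathcal O(\delta_f)$. Lemma 5.3 then gives $|t'|=\mathcal O(\delta_f^{1/F})$. Therefore

$$
\|\mathbf f-\mathbf f^*\|=\mathcal O(\delta_f+|t'|)=\mathcal O\big(D(f)^{1/(2F)}\big),
$$

and $K\le F$. This proves (a).

By (6.1), we have $D(f^{(0)})\le\Lambda_0\|\mathbf f^{(0)}-\mathbf f^*\|^{2F}$ for small $t$, with $\Lambda_0$ independent of $t$. Theorem 4.3(c) proves (b).

For (c), constants are again absolute, and $\varepsilon\le k2^{-F}$. On every segment of a descent sequence, Lemma 6.1 gives

$$
|J_\tau-1|\le\big(D(f^{(0)})/\mu_0\big)^{1/2}=\mathcal O(k^32^{-F}). \tag{6.2}
$$

By Lemma 6.2, each step has maximum norm $\mathcal O(k\,2^{-F/3})$. For $m\le2^{F/4}$, it follows that

$$
\|\mathbf f^{(m)}-\mathbf v\|_\infty=\mathcal O\big(k^{5/2}2^{-F}+k\,2^{-F/12}\big).
$$

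This is less than $c_2/2$ for large $k$, and Lemma 5.5 gives the stated bound.

Finally, (6.2) shows that $f^{(0)}\in\mathcal S$ for large $k$. By Lemma 4.1, the VSEM iterates are then well defined and form a descent sequence. ∎

**Remark 6.4.** For $k=2$, part (b) gives a mesh with $11$ vertices on which the error has order $m^{-1/2}$. Thus R-linear convergence of VSEM requires an additional hypothesis, even when an exact solution exists. For the excess energy, Theorem 4.3 gives $o(1/m)$ near every exact solution. Part (b) shows that no exponent larger than $1$ holds for all meshes.

**Remark 6.5.** These results also bear on the discrete transport cost $\mathcal C(f)=\sum_i\nu_i\|\mathbf v_i-\mathbf f_i\|^2$ of [9], where $\nu_i=\frac14\sum_{\tau\ni i}\mu(\tau)$. By Theorem 3.1, minimizing $\mathcal C$ over admissible mass-preserving maps is a problem over a finite set. On $\mathcal M_{k,t_1}$, the minimum is at least a constant multiple of $1/n$, by Lemma 5.5. By Lemma 6.1, it drops to $\mathcal O(k^54^{-F})$ once a distortion of that order is tolerated.

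## 7. Concluding remarks

For a fixed boundary map, we determined the worst-case local rate of VSEM at every exactly mass-preserving map. The rate is governed by the order $K$. For odd $n\ge11$, the largest order on $n$ vertices lies between $1.27^{\,n-9}$ and $27^n$, so the worst convergence exponent is $2^{-\Theta(n)}$. The same construction gives a doubly exponential lower bound on the number of steps in any descent sequence from the harmonic initial map to a fixed neighborhood of a solution.

Our meshes have aspect ratios $\mathcal O(n)$ and vertices of high degree. We do not know whether exponential order occurs on uniformly shape-regular meshes. We have also not treated sliding boundary vertices, or minimizers with positive distortion.
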